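\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sinhc}{\operatorname{sinhc}}
\newcommand{\cothc}{\operatorname{cothc}}
\newcommand{\bft}{\mathbf{t}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Simplifying the Analysis of the Unified Nesterov Accelerated Gradient Method: From Tangent Minorants to Energy Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kim and Yang proved that one energy function decreases along a family of accelerated gradient methods that covers both convex and strongly convex objectives. We give a simpler proof of this theorem under the same hypotheses. The auxiliary sequence of the method is read as a plain gradient step on the quadratic minorant of the objective at the query point. The energy inequality is then the sum of two short estimates: the textbook bound for that step, and Jensen's inequality with the weights that define the query point. The proof needs no estimate sequence, auxiliary point, collinearity relation, or division by the strong convexity parameter. For the constant timestep scheme, the hyperbolic coefficients reduce to geometric sums, and the timestep condition becomes a difference of two squares. The same minorant also gives short proofs of the companion theorems on the unified Bregman Lagrangian flow and the unified accelerated tensor method.
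\end{abstract}

\noindent\textbf{Keywords:} Nesterov acceleration, Lyapunov functions, strong convexity, lower models

\section{Introduction}

This paper concerns the unconstrained problem
\begin{equation}
\min_{x\in\R^n}\ f(x),
\end{equation}
in which $f$ is $\mu$-strongly convex for some $\mu\ge0$, has a $(1/s)$-Lipschitz gradient, and attains its minimum $f^*$ at a point $x^*$. Gradient descent with stepsize $s$ reduces the error at the rates $O(1/k)$ and $O((1-\mu s)^k)$.

\paragraph{Unified Nesterov acceleration.}
Nesterov's accelerated gradient (NAG) methods improve these rates to $O(1/k^2)$ and $O((1-\sqrt{\mu s})^k)$ \citep{nesterov1983,nesterov2018}. \citet{kim2023} obtain both rates from their \emph{unified NAG family}. With $q=\mu s<1$ and $z_0=x_0$, it reads
\begin{subequations}\label{eq:nag}
\begin{align}
y_k&=x_k+\frac{\theta_k-q}{1-q}\,(z_k-x_k),\label{eq:nag_y}\\
x_{k+1}&=y_k-s\nabla f(y_k),\label{eq:nag_x}\\
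z_{k+1}&=z_k+\frac{s}{\theta_k}\bigl(\mu y_k-\mu z_k-\nabla f(y_k)\bigr).\label{eq:nag_z}
\end{align}
\end{subequations}
Their main theorem \citep[Theorem~10]{kim2023} states that the energy
\begin{equation}\label{eq:energy}
\E_k=A_k\bigl(f(x_k)-f^*\bigr)+\frac{1+\mu A_k}{2}\,\|z_k-x^*\|^2
\end{equation}
never increases. The numbers $\theta_k$ and $A_k$ are hyperbolic functions of a sequence of times (Section~\ref{sec:hyperbolic}), which is subject to two conditions (Section~\ref{sec:nag}).

\subsection{Cancellations in existing proofs}\label{sec:existing}

We first recall how inequalities of this type are proved. In this subsection we take $x^*=0$, drop the index $k$, and put $g=\nabla f(y)$.

\paragraph{Weighted sums.}
\citet[Appendix~F.1]{kim2023} expand $\E_{k+1}-\E_k$ around $y$ and discard a multiple of $\|z-y\|^2$. They then match what remains, term by term, with a weighted sum of three inequalities for $f$. The proofs in \citet[Section~4.5]{daspremont2021} follow the same pattern.

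\paragraph{An auxiliary point.}
The shortest earlier argument that we know is that of \citet{nesterov2012} and \citet{nesterov2017} for coordinate descent, specialized to one block. In the present notation, it introduces $v=(1-q/\theta)z+(q/\theta)y$, so that $z_{k+1}=v-(s/\theta)g$. It then eliminates $z$ to derive the collinearity relation $\theta v=y-(1-\theta)x$. Expanding the square, with the first formula for $v$ in $\|v\|^2$ and the second in $\ip{g}{v}$, gives
\[
\frac{\theta^2}{2s}\|z_{k+1}\|^2\le\frac{\theta(\theta-q)}{2s}\|z\|^2+\frac{\mu\theta}{2}\|y\|^2-\theta\ip{g}{y}+(1-\theta)\ip{g}{x-y}+\frac s2\|g\|^2 .
\]
The last four terms are cancelled against three inequalities for $f$, taken with weights $\theta$, $1-\theta$ and $1$.

Both routes work with the gradient at $y$, whereas the energy measures distance from $z$. The extra terms come from passing between these two points.
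\begin{center}
\emph{Can the analysis be carried out at $z$, using each update only as it is written?}
\end{center}

\subsection{Contributions}

We show that it can. Let $m$ be the quadratic minorant of $f$ at $y$. The search direction in \eqref{eq:nag_z} is exactly $-\nabla m(z)$, and we work with the pair $m(z)$, $\nabla m(z)$ in place of $f(y)$, $\nabla f(y)$.
\begin{itemize}
\item We prove the main theorem of Kim and Yang at full strength (Theorem~\ref{thm:main}) by adding two estimates. No relation among the iterates has to be derived, and the terms that cancel appear in the two estimates in identical form. The proof is in Appendix~\ref{app:main}; it needs only the statement of the theorem, \eqref{eq:descent} and \eqref{eq:theta}.
\item We verify the hypotheses of that theorem for the constant timestep scheme by one factorization (Corollary~\ref{cor:constant}). This completes an elementary proof of the rate $\min\{1/k^2,(1-\sqrt{\mu s})^k\}$.
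\item We prove the continuous-time and higher-order theorems in the same way (Table~\ref{tab:summary}). In continuous time, we also point out a sign condition that the original statement needs (Remark~\ref{rem:sign}).
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}
\hline
Dynamics or algorithm & Motion of $z$ on the minorant & Kim and Yang & Here\\ \hline
Bregman Lagrangian flow & mirror flow & Theorems 3, 7, 15 & Section~\ref{sec:flow}\\ \hline
Unified NAG family & gradient step & Theorem 10 & Section~\ref{sec:nag}\\ \hline
Tensor method & proximal step & Theorem 17 & Section~\ref{sec:tensor}\\ \hline
\end{tabular}
\caption{Energy theorems of \citet{kim2023} that are proved in this paper.}
\label{tab:summary}
\end{table}

\paragraph{Scope of the simplification.}
The algorithms, energies and rates are not new, and we use the same properties of $f$ as earlier proofs. Compared with the proof of Kim and Yang, ours is much shorter. The auxiliary-point proof is already short, so the gain there lies in structure more than in length. The point $v$, the collinearity relation and the final matching of terms all disappear. In their place stand two facts about one quadratic, Taylor's formula and the expansion \eqref{eq:square}, and neither involves a coefficient of the algorithm. We do not revisit the existence theorems or the gradient-norm ODE of Kim and Yang.

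\subsection{Related work}

Quadratic minorants are the building blocks of estimate sequences \citep[Section~2.2]{nesterov2018}. \citet{bubeck2015} and \citet{drusvyatskiy2018} gave geometric accounts in which $z_{k+1}$ is an average of $z_k$ and the minimizer of the minorant; for $\mu>0$, such an average is a gradient step on the minorant. The division of a proof into a descent estimate and a distance estimate is the linear coupling of \citet{allenzhu2017}, who carry it out for $\mu=0$ and reach a linear rate by restarting. For $\mu=0$, our proof is essentially theirs. \citet{wang2018} and \citet{cutkosky2019} derived acceleration by running online algorithms on lower models, and our distance estimate is the usual one for online gradient descent with strongly convex losses \citep{hazan2007}. The step that we have not found elsewhere is the descent estimate \eqref{eq:step_x}, which pays for $\|\nabla m(z)\|^2$ in place of $\|\nabla f(y)\|^2$.

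In continuous time, \citet{wibisono2016} and \citet{wilson2021} introduced the Bregman flows that Kim and Yang unify, and \citet{diakonikolas2019} analyzed such flows through accumulated lower bounds. Other analyses valid for all $\mu\ge0$ were given by \citet{chambolle2016} and \citet{luo2022}. More recently, \citet{liu2025} gave concise Lyapunov proofs for the two regimes separately. \citet{condat2026} covered both regimes by placing the strong convexity in a proximal term, and \citet{he2026} embedded the hyperbolic coefficients in larger families. For $\mu>0$, \citet{zhou2026} tracked the objective gap and the distance separately and chose parameters to control the resulting inner products.

\section{Preliminaries}

\subsection{Convex analysis}

The Bregman divergence of a continuously differentiable function $h$ on $\R^n$ is $D_h(u,y)=h(u)-h(y)-\ip{\nabla h(y)}{u-y}$. Expanding this definition gives the three-point identity
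\begin{equation}\label{eq:three}
D_h(u,z')-D_h(u,z)=-\ip{\nabla h(z')-\nabla h(z)}{u-z'}-D_h(z',z).
\end{equation}
From now on $h$ is convex, and $f$ is continuously differentiable, has a minimizer $x^*$, and is \emph{$\mu$-uniformly convex with respect to $h$}, meaning that $D_f\ge\mu D_h$. For $h=\frac12\|\cdot\|^2$ this is $\mu$-strong convexity. The Lipschitz bound on $\nabla f$ is assumed only in Section~\ref{sec:nag}. It enters through the descent inequality
\begin{equation}\label{eq:descent}
f\bigl(y-s\nabla f(y)\bigr)\le f(y)-\frac s2\|\nabla f(y)\|^2,
\end{equation}
which follows by integrating $\nabla f$ along the step.

\subsection{Hyperbolic coefficients}\label{sec:hyperbolic}

Let $\sinhc r=(\sinh r)/r$ and $\cothc r=r\coth r$, both equal to $1$ at $r=0$. For times $0\le\bft_0<\bft_1<\cdots$, the coefficients in \eqref{eq:nag} and \eqref{eq:energy} are
\begin{equation}\label{eq:coeff}
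A(t)=\frac{t^2}{4}\sinhc^2\Bigl(\frac{\sqrt\mu}{2}t\Bigr),\qquad A_k=A(\bft_k),\qquad
\theta_k=\frac{2\sqrt s}{\bft_{k+1}}\cothc\Bigl(\frac{\sqrt\mu}{2}\bft_{k+1}\Bigr).
\end{equation}
Since $1+\mu A(t)=\cosh^2(\sqrt\mu\,t/2)$, the function \eqref{eq:energy} is the energy of Kim and Yang, and
\begin{equation}\label{eq:theta}
\frac{\theta_k^2}{s}\,A_{k+1}=1+\mu A_{k+1},\qquad\text{hence}\qquad \theta_k>\sqrt q\ge q .
\end{equation}
The proof of the main theorem uses nothing else about hyperbolic functions.

\subsection{Tangent minorants}

For $y\in\R^n$ and $0\le\nu\le\mu$, the \emph{tangent minorant at $y$ with modulus $\nu$} is
\begin{equation}\label{eq:minorant}
m(u)=f(y)+\ip{\nabla f(y)}{u-y}+\nu D_h(u,y).
\end{equation}
It lies between the tangent plane at $y$ and $f$, and $\nabla m(z)=\nabla f(y)+\nu(\nabla h(z)-\nabla h(y))$. It turns the information gathered at $y$ into a strong convexity inequality based at any other point.

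\begin{lemma}\label{lem:move}
For every $z\in\R^n$,
\[
\ip{\nabla m(z)}{x^*-z}+\nu D_h(x^*,z)\le f^*-m(z).
\]
\end{lemma}
Indeed, $m-\nu h$ is affine, so $D_m=\nu D_h$. The left-hand side is therefore $m(x^*)-m(z)$, and $m(x^*)\le f^*$.

\section{Continuous-Time Dynamics: Unified Bregman Lagrangian Flow}\label{sec:flow}

Let $\alpha$ and $\beta$ be real functions on an interval, with $\beta$ differentiable. The \emph{unified Bregman Lagrangian flow} of Kim and Yang is
\begin{equation}\label{eq:flow}
\begin{aligned}
\dot X&=e^{\alpha}(Z-X),\\
(1+\mu e^\beta)\frac{d}{dt}\nabla h(Z)&=\mu\dot\beta e^\beta\bigl(\nabla h(X)-\nabla h(Z)\bigr)-e^{\alpha+\beta}\nabla f(X).
\end{aligned}
\end{equation}
A solution is a continuous pair $(X,Z)$ for which $X$ and $\nabla h(Z)$ are differentiable and \eqref{eq:flow} holds.

\begin{theorem}[{\citealp[Theorem~3]{kim2023}}]\label{thm:flow}
If $\dot\beta\le e^\alpha$ and $\mu\dot\beta\ge0$, then
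\[
\E(t)=e^{\beta}\bigl(f(X)-f^*\bigr)+(1+\mu e^{\beta})D_h(x^*,Z)
\]
is non-increasing along every solution of \eqref{eq:flow}.
\end{theorem}
Appendix~\ref{app:flow} contains the proof. It bounds the derivatives of the two summands by opposite multiples of $m(Z)-f^*$.

\begin{remark}\label{rem:sign}
The condition $\mu\dot\beta\ge0$ is absent from the original statement, but the original proof uses it, and it cannot be dropped. On $\R$, take $f(x)=h(x)=x^2/2$, $\mu=1$, $\alpha=0$, $\beta(t)=-t$, $X(0)=0$ and $Z(0)=1$. Then $\dot Z(0)=1/2$ and $\dot\E(0)=1/2>0$.
\end{remark}

\paragraph{Unified NAG system and tensor flow.}
Both are instances of \eqref{eq:flow} on $(0,\infty)$ in which $\dot\beta=e^\alpha$, while $e^{\beta(t)}\to0$ and $X(t),Z(t)\to x_0$ as $t\to0$. By continuity, Theorem~\ref{thm:flow} extends to $t=0$ and yields
\[
f(X(t))-f^*\le e^{-\beta(t)}D_h(x^*,x_0).
\]
This gives Theorems~7 and~15 of \citet{kim2023} and their corollaries. The unified NAG system is the case $e^{\beta}=A$ and $h=\frac12\|\cdot\|^2$.

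\section{Discrete-Time Algorithms: Unified NAG Family}\label{sec:nag}

In this section $h=\frac12\|\cdot\|^2$. Let $m_k$ be the tangent minorant at $y_k$ with modulus $\mu$. The updates \eqref{eq:nag_y} and \eqref{eq:nag_z} read
\[
(1-q)y_k=(1-\theta_k)x_k+(\theta_k-q)z_k,\qquad z_{k+1}=z_k-\frac{s}{\theta_k}\nabla m_k(z_k).
\]
The first is ready for Jensen's inequality, and the second is a gradient step on $m_k$. These two observations lead to the main theorem.

\begin{theorem}[{\citealp[Theorem~10]{kim2023}}]\label{thm:main}
Let $f$ be $\mu$-strongly convex with a $(1/s)$-Lipschitz gradient and a minimizer $x^*$, where $0\le\mu s<1$. Suppose that the coefficients \eqref{eq:coeff} satisfy
\begin{equation}\label{eq:conditions}
\theta_k\le1\quad(k\ge1),\qquad\qquad(1-\theta_k)A_{k+1}\le A_k\quad(k\ge0).
\end{equation}
Then the iterates \eqref{eq:nag}, started from $z_0=x_0$, satisfy $\E_{k+1}\le\E_k$ for all $k\ge0$.
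\end{theorem}
Appendix~\ref{app:main} contains the proof. The hypotheses \eqref{eq:conditions} are exactly the two timestep conditions of Kim and Yang; in particular, $\theta_0$ may exceed $1$. Dropping the distance term from $\E_k$ gives their rate.

\begin{corollary}\label{cor:rate}
Under the hypotheses of Theorem~\ref{thm:main}, $f(x_k)-f^*\le\E_0/A_k$ whenever $A_k>0$.
\end{corollary}

\subsection{Constant timesteps}

Put $\rho=1-\sqrt{\mu s}$. The \emph{unified NAG} uses the times $\bft_k=-k\log(\rho)/\sqrt\mu$ if $\mu>0$, and $\bft_k=k\sqrt s$ if $\mu=0$. In terms of the geometric sum $S_k=1+\rho+\dots+\rho^{k-1}$, with $S_0=0$, its coefficients are
\begin{equation}\label{eq:geometric}
A_k=\frac{sS_k^2}{4\rho^k},\qquad\theta_k=\frac{1+\rho^{k+1}}{S_{k+1}} .
\end{equation}
At $\rho=1$ these are the familiar $sk^2/4$ and $2/(k+1)$, and the second condition in \eqref{eq:conditions} is $(k-1)(k+1)\le k^2$. The same factorization works for every $\rho$.

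\begin{corollary}\label{cor:constant}
The unified NAG satisfies \eqref{eq:conditions}, and for all $k\ge1$,
\[
f(x_k)-f^*\le\frac{2\rho^k}{sS_k^2}\|x_0-x^*\|^2\le\frac2s\min\Bigl\{\frac1{k^2},\,(1-\sqrt{\mu s})^k\Bigr\}\|x_0-x^*\|^2 .
\]
\end{corollary}
Both \eqref{eq:geometric} and the corollary are proved in Appendix~\ref{app:constant}.

\subsection{Adaptive timesteps}

In the adaptive scheme, $\bft_0>0$ and $(1-\theta_k)A_{k+1}=A_k$ for all $k$. Since $A_k>0$, this forces $\theta_k<1$, so \eqref{eq:conditions} holds. Corollary~\ref{cor:rate} becomes Nesterov's bound
\[
f(x_k)-f^*\le\prod_{i=0}^{k-1}(1-\theta_i)\cdot\Bigl(f(x_0)-f^*+\frac{\gamma_0}{2}\|x_0-x^*\|^2\Bigr),\qquad\gamma_0=\mu+\frac1{A_0}.
\]

\section{Extension to the Higher-Order Method}\label{sec:tensor}

Let $p\ge2$ and $s,M>0$, and assume that $D_h(u,y)\ge\frac1p\|u-y\|^p$ for all $u,y$. In this section $0\le A_0<A_1<\cdots$ is any sequence, $a_k=A_{k+1}-A_k$, and $B_k=1+\mu A_k$. The \emph{unified accelerated tensor method} sets $y_k=(A_kx_k+a_kz_k)/A_{k+1}$ and takes a step to a point $x_{k+1}$ such that
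\begin{equation}\label{eq:tensor_x}
\ip{\nabla f(x_{k+1})}{y_k-x_{k+1}}\ge Ms^{\frac1{p-1}}\|\nabla f(x_{k+1})\|^{\frac p{p-1}} .
\end{equation}
As in \citet{kim2023}, this inequality is part of the definition of the step. With $m$ the tangent minorant at $x_{k+1}$ with modulus $\mu$, the last update is
\begin{equation}\label{eq:tensor_z}
z_{k+1}=\arg\min_z\bigl\{a_km(z)+B_kD_h(z,z_k)\bigr\}.
\end{equation}

\begin{theorem}[{\citealp[Theorem~17]{kim2023}}]\label{thm:tensor}
If
\begin{equation}\label{eq:tensor_cond}
a_k^p\le sB_k\Bigl(\frac{pMA_{k+1}}{p-1}\Bigr)^{p-1}\qquad(k\ge0),
\end{equation}
then $A_k(f(x_k)-f^*)+B_kD_h(x^*,z_k)$ is non-increasing in $k$.
\end{theorem}
Appendix~\ref{app:tensor} contains the proof. Its use of Young's inequality follows \citet{wibisono2016} and \citet{kim2023}.

\section{Conclusions}

In the flows and algorithms above, the variable $z$ performs ordinary descent on the current tangent minorant $m$. This bounds the change in the distance term of the energy by means of $f^*-m(z)$. The motion of $x$ bounds the change in the objective term by means of $m(z)-f^*$, and the two bounds add up to energy decay. For the unified NAG family, the proof for $\mu>0$ is the proof for $\mu=0$ with the tangent plane replaced by $m$ and one more square expanded. That expansion also accounts for the coefficient $(\theta_k-\mu s)/(1-\mu s)$ of the method.

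\appendix

\section{Unified Bregman Lagrangian Flow: Proof of Theorem~\ref{thm:flow}}\label{app:flow}

Fix $t$. Let $m$ be the tangent minorant at $X(t)$ with modulus $\nu=\mu\dot\beta e^{-\alpha}$, which lies in $[0,\mu]$ by hypothesis. With $B=1+\mu e^\beta$, we have $\dot B=\nu e^{\alpha+\beta}$ and $B\frac d{dt}\nabla h(Z)=-e^{\alpha+\beta}\nabla m(Z)$. Also $\frac d{dt}D_h(x^*,Z)=-\ip{\frac d{dt}\nabla h(Z)}{x^*-Z}$.\footnote{Apply \eqref{eq:three} with $z=Z(t)$ and $z'=Z(t')$. The last term there is $o(|t'-t|)$, because $0\le D_h(z',z)\le\ip{\nabla h(z')-\nabla h(z)}{z'-z}$.} Hence
\begin{align*}
e^{-\alpha-\beta}\frac d{dt}\bigl\{BD_h(x^*,Z)\bigr\}&=\nu D_h(x^*,Z)+\ip{\nabla m(Z)}{x^*-Z}\le f^*-m(Z),\\
e^{-\alpha-\beta}\frac d{dt}\bigl\{e^\beta(f(X)-f^*)\bigr\}&\le f(X)-f^*+\ip{\nabla f(X)}{Z-X}\le m(Z)-f^* .
\end{align*}
The first line uses Lemma~\ref{lem:move}. The second uses $\dot\beta\le e^\alpha$ and then $\nu D_h(Z,X)\ge0$. Their sum gives $\dot\E\le0$.\qed

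\section{Unified NAG Family}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Translate so that $x^*=0$ and $f^*=0$. Fix $k$, write $x,y,z,\theta$ for $x_k,y_k,z_k,\theta_k$, and set
\[
g=\nabla f(y),\qquad m(u)=f(y)+\ip{g}{u-y}+\frac\mu2\|u-y\|^2,\qquad G=\nabla m(z)=g+\mu(z-y).
\]
Strong convexity says that $m\le f$. Squaring the formula for $G$ gives
\begin{equation}\label{eq:square}
\|G\|^2=\|g\|^2+2\mu\bigl(m(z)-m(y)\bigr).
\end{equation}

\paragraph{Descent estimate.}
We have
\begin{equation}\label{eq:step_x}
f(x_{k+1})+\frac s2\|G\|^2\ \le\ (1-q)\,m(y)+q\,m(z)\ \le\ (1-\theta)f(x)+\theta\,m(z).
\end{equation}
The first inequality follows from \eqref{eq:descent} and \eqref{eq:square}, since $m(y)=f(y)$. For $k\ge1$ we have $q\le\theta\le1$, and the second is Jensen's inequality for $m$ at $(1-q)y=(1-\theta)x+(\theta-q)z$, followed by $m(x)\le f(x)$. For $k=0$ it is an equality, since $x=y=z$.

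\paragraph{Distance estimate.}
Taylor's formula for the quadratic $m$ gives $m(z)-\ip{G}{z}+\frac\mu2\|z\|^2=m(0)\le0$. Since $z_{k+1}=z-(s/\theta)G$,
\begin{equation}\label{eq:step_z}
\frac{\theta^2}{2s}\|z_{k+1}\|^2-\frac s2\|G\|^2\ =\ \frac{\theta^2}{2s}\|z\|^2-\theta\ip{G}{z}\ \le\ \Bigl(\frac{\theta^2}{2s}-\frac{\mu\theta}2\Bigr)\|z\|^2-\theta\,m(z).
\end{equation}

Add \eqref{eq:step_x} and \eqref{eq:step_z}, and multiply by $A_{k+1}$. By \eqref{eq:theta}, and then by \eqref{eq:conditions} and $f\ge0$,
\[
\E_{k+1}\le(1-\theta)A_{k+1}\Bigl(f(x)+\frac\mu2\|z\|^2\Bigr)+\frac12\|z\|^2\le\E_k ,
\]
as claimed.\qed

\subsection{Proof of Corollary~\ref{cor:constant}}\label{app:constant}

For $\mu=0$, the formulas \eqref{eq:geometric} are immediate. For $\mu>0$, we have $e^{-\sqrt\mu\,\bft_k}=\rho^k$, so \eqref{eq:coeff} gives
\[
A_k=\frac{(1-\rho^k)^2}{4\mu\rho^k},\qquad\theta_k=\sqrt{\mu s}\,\frac{1+\rho^{k+1}}{1-\rho^{k+1}},
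\]
and \eqref{eq:geometric} follows from $1-\rho^k=\sqrt{\mu s}\,S_k$. Because $S_{k+1}=1+\rho S_k=S_k+\rho^k$,
\[
1-\theta_k=\frac{\rho\,(S_k-\rho^k)}{S_{k+1}},\qquad
(1-\theta_k)A_{k+1}=\frac{s\,(S_k-\rho^k)(S_k+\rho^k)}{4\rho^k}\le A_k .
\]
For $k\ge1$ we have $S_k\ge1\ge\rho^k$, so $\theta_k\le1$. This proves \eqref{eq:conditions}. Corollary~\ref{cor:rate} with $A_0=0$ gives the first bound. The second follows from $S_k\ge1$ and from $S_k^2\ge k^2\rho^{k-1}\ge k^2\rho^k$, which holds by the inequality of arithmetic and geometric means.\qed

\section{Higher-Order Method: Proof of Theorem~\ref{thm:tensor}}\label{app:tensor}

Put $g=\nabla f(x_{k+1})$ and $d=z_{k+1}-z_k$. Optimality in \eqref{eq:tensor_z} means that $B_k(\nabla h(z_{k+1})-\nabla h(z_k))=-a_k\nabla m(z_{k+1})$. Since $B_{k+1}=B_k+\mu a_k$, the identity \eqref{eq:three}, Lemma~\ref{lem:move} at $z_{k+1}$, and the lower bound on $D_h$ give
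\begin{equation}\label{eq:tensor1}
B_{k+1}D_h(x^*,z_{k+1})+\frac{B_k}{p}\|d\|^p\le B_kD_h(x^*,z_k)+a_k\bigl(f^*-m(z_{k+1})\bigr).
\end{equation}
By Young's inequality, followed by \eqref{eq:tensor_cond} and \eqref{eq:tensor_x},
\[
-a_k\ip{g}{d}-\frac{B_k}{p}\|d\|^p\le\frac{p-1}{p}\Bigl(\frac{a_k^p}{B_k}\Bigr)^{\frac1{p-1}}\|g\|^{\frac p{p-1}}\le A_{k+1}\ip{g}{y_k-x_{k+1}} .
\]
Both $f$ and $m$ lie above the tangent plane at $x_{k+1}$, and $A_kx_k+a_kz_{k+1}=A_{k+1}y_k+a_kd$. Therefore
\begin{equation}\label{eq:tensor2}
\begin{aligned}
A_{k+1}f(x_{k+1})-\frac{B_k}{p}\|d\|^p&\le A_{k+1}f(x_{k+1})+A_{k+1}\ip{g}{y_k-x_{k+1}}+a_k\ip{g}{d}\\
&\le A_kf(x_k)+a_km(z_{k+1}).
\end{aligned}
\end{equation}
Adding \eqref{eq:tensor1} and \eqref{eq:tensor2} and subtracting $A_{k+1}f^*$ proves the theorem.\qed

\end{document}
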